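# Reversing the Classification of Small Groups of Random Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the group version of classification reversal proposed by Bonates and Morais Neto. One must fix as few binary features as possible, at values common to a whole group of observations, so that a weighted rule ensemble changes its decision on each of them. Suppose that the ensemble has $n$ features and classifies a constant fraction of all observations as positive. Suppose also that the group consists of $p$ independent, uniformly random observations, where $2\le p\le n^c$ and $c>0$ is an absolute constant. We prove that, with probability $0.99$, fixing $O(\sqrt{np/\log p})$ features makes the entire group positive. Nothing else is assumed about the rules or weights, so the bound applies to arbitrary Boolean classifiers. We also construct ensembles that require $\Omega(\sqrt{np/\log p})$ features with probability $1-e^{-\Omega(p)}$. Thus, in this range of $p$, the bound is optimal up to a constant factor.

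## 1 Introduction

Let observations be vectors $x\in\{-1,1\}^n$, and write $[n]=\{1,\dots,n\}$. A *rule* is a conjunction of tests of the form $X_i=1$ or $X_i=-1$. A *weighted rule ensemble* $F$ is a set of rules, each with a sign and a non-negative weight. Its score $\Delta(x)$ is the signed total weight of the rules that $x$ satisfies, and $x$ is *positive* or *negative* according to the sign of $\Delta(x)$. Every Boolean classifier can be represented in this way.

A *patch* $\rho=(S,b)$ consists of a set $S\subseteq[n]$ and values $b\in\{-1,1\}^S$. Its size is $|\rho|=|S|$. We shall write $x|\rho$ for the observation that agrees with $b$ on $S$ and with $x$ elsewhere.

Bonates and Morais Neto showed that finding a smallest set of changes that reverses one observation is $\mathcal{NP}$-hard, and they gave an optimization model for it. They closed by proposing a more general problem, which asks for a smallest patch that reverses a given set of observations.

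We determine how small such a patch can be guaranteed to be when the observations $x^1,\dots,x^p$, with $p\ge2$, are independent and uniform. If at least a fraction $\delta$ of all observations is positive then, with probability at least $1-\varepsilon$, some patch of size at most

$$\frac C\varepsilon\sqrt{\frac{np}{\delta\ln p}}+\Big(\frac p{\delta\varepsilon}\Big)^C \tag{1}$$

makes all $p$ observations positive (Theorem 7.3). For fixed $\delta$ and $\varepsilon$, and $p\le n^c$, this is $O(\sqrt{np/\log p})$. Theorem 4.2 gives a matching example. Throughout, $C$ and $c$ denote positive absolute constants, whose values may vary between statements.

Sections 2 and 3 discuss the problem and earlier work. Section 4 contains the lower bound, and Sections 5 to 7 prove the upper bound. Section 8 treats some variants, and Section 9 lists open questions.

## 2 Group Reversal

The problem can be stated as follows.

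GROUP REVERSAL
INPUT: A weighted rule ensemble $F$ and observations $x^1,\dots,x^p$.
TASK: Find a smallest patch $\rho$ such that $x^j|\rho$ is positive whenever $x^j$ is negative.

If a patch represents a treatment, one is looking for a single treatment that works for an entire cohort. For a monotone classifier, the union of the individual solutions is feasible. In general it is not, because two observations may need opposite values of a feature, and a change that helps one may harm another. For the parity classifier, every additional change undoes a reversal.

Our upper bound handles these interactions in two stages. First, we set aside a small reserve of features, chosen so that averaging over the reserve makes the classifier insensitive to a few changes elsewhere. We steer all observations together on the other features, sharing changes among them. Second, we show that some patch inside the reserve finishes the reversal for every observation at once.

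## 3 Review of Previous Work

For one observation, the isoperimetric inequality of (Harper 1966) shows that $O(\sqrt n)$ changes usually suffice to enter any set of constant measure. Its consequences for classifiers were developed in (Diochnos, Mahloujifar, and Mahmoody 2018). An algorithmic version with optimal bounds appears in (Etesami, Mahloujifar, and Mahmoody 2020). Steering by relative changes of conditional probability, as we do in Section 5, comes from that work and from the coupling of (Marton 1986). Applied to a group, these results give each observation its own changes. They yield a common patch of size $O(p\sqrt n)$ if the classifier is monotone.

Optimization models for group counterfactuals were given in (Carrizosa, Ramírez-Ayerbe, and Romero Morales 2024) and (Lodi and Ramírez-Ayerbe 2024). Modifications shared by many images were studied experimentally in (Brown et al. 2017) and (Fort 2023). The present paper differs in that it bounds the optimum itself, for every classifier, in terms of the group size. We know of no earlier $O(\sqrt n)$ bound for arbitrary classifiers, even when $p=2$.

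Our example is modeled on the tribes function of (Ben-Or and Linial 1985). The logarithmic saving in (1) comes from hypercontractivity, in the spirit of (Kahn, Kalai, and Linial 1988). Lemma 7.1(a) adds an exponential tail bound to the "It Ain't Over Till It's Over" theorem of (Mossel, O'Donnell, and Oleszkiewicz 2010), and the first half of its proof follows their method.

## 4 A Lower Bound for Group Reversal

We first define the ensemble.

**Definition 4.1 (Block Ensemble)** *Take $p$ disjoint blocks of $m=\lfloor n/p\rfloor$ features. Let $Z\sim\mathrm{Bin}(m,1/2)$, and let $k_0$ be the least integer with $\Pr(Z>k_0)\le 1/(2p)$. The ensemble has two positive rules of weight $1$, namely $(X_1=1)$ and $(X_1=-1)$. For every $k_0+1$ features of a common block, it has a negative rule of weight $2$ testing that they all equal $1$.*

An observation is positive exactly when no block contains more than $k_0$ ones. By the union bound, at least half of all observations are positive.

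**Theorem 4.2** *Let $p\ge2$ and $n\ge64p\lceil\ln 4p\rceil$. For the block ensemble and $p$ independent uniform observations, the optimum of* GROUP REVERSAL *is at least $c\sqrt{np/\ln p}$ with probability at least $1-e^{-cp}$.*

**Proof** Put $\ell=\ln4p$ and $h=\lfloor\sqrt{m/\ell}\rfloor\ge8$. We have $\Pr(Z\ge k_0)>1/(2p)$, so Hoeffding's inequality gives

$$\Pr(k_0\le Z\le m/2+\sqrt{m\ell})\ge 1/(4p).$$

Let $y=4\sqrt{\ell/m}\le1/2$. Whenever $k+1\le m/2+2\sqrt{m\ell}$,

$$\frac{\Pr(Z=k+1)}{\Pr(Z=k)}=\frac{m-k}{k+1}\ge\frac{1-y}{1+y}\ge e^{-3y}.$$

Applying this $h$ times gives $\Pr(Z\ge k_0+h)\ge e^{-12}/(4p)$.

Call a block *overloaded* if some observation has at least $k_0+h$ ones in it. Blocks are overloaded independently, each with probability at least an absolute constant. By Chernoff's bound, at least $cp$ blocks are overloaded with probability at least $1-e^{-cp}$. A feasible patch fixes at least $h$ features in each of them, and the theorem follows. ∎

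## 5 Guided Observations

In this section we collect our tools and describe how to steer one observation.

We identify a function on the cube with its multilinear polynomial $\sum_T\hat f(T)\prod_{i\in T}x_i$. Its mean $\mu(f)$ and its norms refer to the uniform distribution. The *influence* of $i$ is $I_i(f)=\|\partial_if\|_2^2=\sum_{T\ni i}\hat f(T)^2$.

The operator $N_\kappa^J$ averages over independently resampling each coordinate of $J$ with probability $\kappa$. It multiplies $\hat f(T)$ by $(1-\kappa)^{|T\cap J|}$. We put $N_\kappa=N_\kappa^{[n]}$ and $E_J=N_1^J$, and note that

$$\|f-E_Jf\|_2^2\le\sum_{i\in J}I_i(f). \tag{2}$$

We call $f$ *$\tau$-regular* if $I_i(N_\tau f)\le\tau$ for all $i$. In that case, for $D\le1/(2\tau)$, the part of $f$ of degree at most $D$ has all influences at most $4\tau$.

We shall use four known results.

- **(A)** For $q\ge2$, we have $\|f\|_q^2\le\sum_T(q-1)^{|T|}\hat f(T)^2$ (Bonami 1970).
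- **(B)** For $f,g\ge0$ and $0<\kappa<1$, we have $\mu(g\,N_\kappa f)\ge\|f\|_\kappa\|g\|_\kappa$ (Borell 1982; Mossel et al. 2006).
- **(C)** For every $[0,1]$-valued $f$ there is a decision tree of depth at most $\tau^{-3}$ such that the leaves on which $f$ is not $\tau$-regular have total measure at most $\tau$ (Jones 2016, following O'Donnell, Servedio, Tan, and Wan).
- **(D)** If $\chi$ is $\{0,1\}$-valued and computed by a decision tree of depth $L$, then $|\mathrm{Cov}(\chi,f)|\le2L\max_i\sqrt{I_i(f)}$ for every real-valued $f$ (O'Donnell et al. 2005, two-function form).

**Lemma 5.1** *Let $0<\gamma<1$ and $q=2+\gamma/4$. Let $\xi$ have independent coordinates, each equal to $0$ with probability $\gamma$ and to a uniform sign otherwise. Then*

$$(\mathbb E|f(\xi)|^q)^{2/q}\le\sum_T(1-\gamma/4)^{|T|}\hat f(T)^2.$$

*For $\gamma=1/2$, the same holds if some coordinates are instead uniform on $\{\pm1/\sqrt2\}$.*

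**Proof** By induction and Minkowski's inequality in $L^{q/2}$, it suffices to treat one variable. The case $\pm1/\sqrt2$ follows from (A). In the other case, (A) reduces the claim to

$$\gamma+(1-\gamma)(1+(q-1)y)^{q/2}\le(1+(1-\gamma/4)y)^{q/2}\qquad(y\ge0).$$

Equality holds at $y=0$. Put $k=(1-\gamma/4)/(q-1)\in[1-\gamma/2,1]$. The derivative of the right side is at least $k^{q/2}/(1-\gamma)\ge1$ times that of the left side. ∎

**Definition 5.2 (Guided Observation)** *Let $f$ be $\{0,1\}$-valued with $\mu(f)\ge\delta$, and fix a decision tree. At a node that queries $i$, let $V_i$ and $m_i$ be the means of $f$ and $\partial_if$ on the subcube of that node. Put $a_i=m_i/V_i$, with $0/0=0$. The guided observation $u$ is generated by walking down the tree and giving each queried sign $u_i$ conditional mean $a_i$. The unqueried coordinates are then filled in uniformly, and for them $a_i=m_i=0$.*

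A node on which $f$ has mean $V$ is reached with $V/\mu(f)\le1/\delta$ times its uniform probability. We write $\mathbb E_0$ for expectation under the uniform walk, and we put

$$d_i=\mathbb E|a_i|\le\delta^{-1}\mathbb E_0|m_i|,\qquad v_i=\mathbb Ea_i^2\le d_i.$$

The inequality $(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$ yields

$$\sum_i\mathbb E_0[m_i^2V_i^{-3/2}]\le8,\qquad\sum_iv_i\le\frac8\delta,\qquad\mathbb E\exp\Big(\sum_i\frac{a_i^2}8\Big)\le\frac1\delta. \tag{3}$$

Indeed, the first bound follows by telescoping $\sqrt V$ along the uniform walk, and it implies the second. The third holds because $V^{-1/2}\exp(\sum a_i^2/8)$, with the sum taken over past steps, is a supermartingale along the guided walk.

**Lemma 5.3** *Suppose that a random $z\in\{-1,1\}^n$ is revealed along a filtration, one coordinate at a time and in a predictable order. Suppose its conditional means $\beta_i$ satisfy $\sum\beta_i^2\le\sum a_i^2$. Let $D_t$ be the product of $1+\beta_iz_i$ over the first $t$ steps. Then, for $\theta\ge1$ and every $[0,1]$-valued $\varphi$,*

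$$\Pr(\max_tD_t>\theta)\le2\delta^{-1}\theta^{-1/16},\qquad\mathbb E\varphi(z)\le3\delta^{-1}\mu(\varphi)^{1/17}.$$

**Proof** By Jensen's inequality, $D_t^{1/8}\exp(-\sum\beta_i^2/8)$ is a supermartingale, the sum again being over past steps. If $D_t>\theta$, then either this supermartingale or $\exp(\sum a_i^2/8)$ exceeds $\theta^{1/16}$. The maximal inequality and (3) give the first claim.

The mean of $\varphi$ on the subcube revealed so far, divided by $D_t$, is also a supermartingale. Hence $\mathbb E[\varphi(z)/D_n]\le\mu(\varphi)$, and so $\mathbb E\varphi(z)\le\theta\mu(\varphi)+2\delta^{-1}\theta^{-1/16}$. Take $\theta=\mu(\varphi)^{-16/17}$. ∎

The next lemma bounds the effect that changes made for one observation have on another.

**Lemma 5.4** *Let $0\le r_i\le\min(|a_i|,1/2)$ be determined by the node that queries $i$. Given $u$, mark each $i$ independently with probability $r_i$, and let $\rho$ fix the marked coordinates to their values in $u$. Let $\xi$ be an independent uniform observation. For every $[0,1]$-valued $G$ and every $\theta\ge1$:*

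*(a)* $|\mathbb EG(\xi|\rho)-\mu(G)|\le\delta^{-1/3}\big(\sum_iv_i^{4/3}\big)^{1/2}$;

*(b)* $\mathbb E(G(\xi|\rho)-G(\xi))^2\le2\delta^{-1}\theta^{-1/16}+2\theta\sum_i\big(d_iI_i(G)+v_i\sqrt{I_i(G)}\big)$.

**Proof** Given $u$, the coordinates of $\xi|\rho$ are independent, with means $r_iu_i$.

(a) Let the vector $e^i$ have entry $r_ku_k$ for each $k$ queried before $i$, and zeros elsewhere. If $i$ is never queried, include all queried $k$. Telescoping in the order of the queries gives

$$\mathbb EG(\xi|\rho)-\mu(G)=\sum_i\mathbb E[r_ia_i\,\partial_iG(e^i)]=\sum_i\mathbb E[r_ia_i\,h_i(\zeta^i)].$$

Here $h_i=N_{1/2}\partial_iG$ and, given $u$, the point $\zeta^i$ has independent signs with means $2e^i$. The unconditional density of $\zeta^i$ at $\zeta$ is at most $\delta^{-1}\mathbb E_0\prod_k(1+2e^i_k\zeta_k)=\delta^{-1}$, because the product is a martingale along the uniform walk.

By Hölder's inequality, the $i$-th term is at most $v_i^{2/3}\delta^{-1/3}\|h_i\|_3$ in absolute value. By (A), $\sum_i\|h_i\|_3^2\le\sum_T|T|2^{1-|T|}\hat G(T)^2\le1$. The Cauchy–Schwarz inequality finishes the proof.

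(b) Apply the marks to $\xi$ in the order of the queries. Given $u$, the point obtained after $t$ steps has density $D_t$, formed with $\beta_i=r_iu_i$. Stop after the first step at which $D_t>\theta$. By Lemma 5.3, with a filtration that knows $u$ from the start, this happens with probability at most $2\delta^{-1}\theta^{-1/16}$.

Consider a step before stopping that queries $i$, and let $\zeta$ be the current point. Write $G(\xi)=A+\xi_iB$ and $G(\zeta)=A'+\xi_iB'$, where $B=\partial_iG(\xi)$ and $B'=\partial_iG(\zeta)$. Averaging over $\xi_i$, $u_i$ and the mark, we find that the step increases the squared difference by

$$2r_i\big(BB'-a_i(A-A')B'\big)\le|a_i|(B^2+B'^2)+2a_i^2|B'|.$$

Given $u$, the expectation of $B^2$ is $I_i(G)$. On the event that we have not stopped, the density of $\zeta$ is at most $\theta$. So $B'^2$ and $|B'|$ contribute at most $\theta I_i(G)$ and $\theta\sqrt{I_i(G)}$, respectively. Summing over $i$ proves (b). ∎

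## 6 Reducing the Number of Free Features

We now steer $p$ observations at once. A *column* lists the $p$ values of one feature, so fixing a feature makes its column constant. For $a\in[-1,1]^p$, let $P_a$ be the law of independent signs with means $a$, and put $s(a)=\|a\|_\infty+\|a\|_2/\sqrt{\ln p}$.

**Lemma 6.1** *Let $\|a\|_\infty\le\lambda$ and $0<\eta=8p^3\lambda\le1$. There are random columns $x,z$ such that $z$ either equals $x$ or is constant, and:*

*(i) $(1-\eta)P_a+\eta\,\mathrm{law}(x)$ is uniform;*

*(ii) $\mathbb Ez=a$;*

*(iii) $\eta\Pr(z\ne x)\le2s(a)$.*

**Proof** We may assume that $s=s(a)>0$. The function $g(y)=\prod_j(1-a_jy_j/s)$ is non-negative, with $\mu(g)=1$ and $\mu(g^2)\le p$. Put $g'=\max(g-p^2,0)$, so that $\mu(g')\le1/p$. Put $e_j=\mu(y_jg')$ and

$$t(y)=s\Big(g(y)-g'(y)+1+\sum_je_jy_j\Big).$$

Since $s\le2p\lambda$, we have $0\le t\le s(p^2+2)\le\eta/2$. Also $\mu(t)\le2s$ and $\mu(y_jt)=-a_j$.

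Define the law $Q$ of $x$ by (i). Since $P_a(y)\le2^{-p}e^{\eta/2}$, we have $\eta Q(y)\ge2^{-p}\eta/2$. Given $x=y$, let $z$ be a uniformly random constant column with probability $2^{-p}t(y)/(\eta Q(y))$, and let $z=y$ otherwise. Then (iii) holds, and $\eta\mathbb Ez=-(1-\eta)a+a=\eta a$. ∎

The following lemma is the other source of the logarithmic saving.

**Lemma 6.2** *Generate $p\ge2$ guided observations for the same $f$. Suppose their trees begin by querying a set $M$ in one common, uniformly random order, and the observations are independent given that order. Then*

$$\mathbb E\sum_{i\in M}\max_j|a_i^j|\le C\sqrt{np/(\delta\ln p)}.$$

**Proof** Order $M$ by independent uniform times in $[0,1]$, and condition on $i$ having time $1-\gamma$. Put

$$B_i=\sum_{T\ni i}(1-\gamma/4)^{|T|-1}\hat f(T)^2,\qquad W_i=\mathbb E_0[m_i^2V_i^{-3/2}].$$

By direct integration and (3), $\sum_i\int_0^1(B_i+W_i)\,d\gamma\le12$.

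Under the uniform walk, $m_i$ is distributed as $(\partial_iE_{[n]\setminus M}f)(\xi)$, with $\xi$ as in Lemma 5.1. For $q=2+\gamma/20$, that lemma and Hölder's inequality give

$$\mathbb E|a_i|^q\le\delta^{-1}\mathbb E_0[|m_i|^qV_i^{-6/5}]\le\delta^{-1}(\mathbb E_0|m_i|^{2+\gamma/4})^{1/5}W_i^{4/5}\le\delta^{-1}(B_i+W_i)^{q/2}.$$

Hence $\mathbb E\max_j|a_i^j|\le\delta^{-1/2}p^{1/q}\sqrt{B_i+W_i}$. Since $2/q\le1-\gamma/41$, we have $\int_0^1p^{2/q}d\gamma\le41p/\ln p$. Integrate over $\gamma$, sum over $i$, and apply the Cauchy–Schwarz inequality. ∎

**Proposition 6.3** *Let $\varepsilon\le1/C$, $2\le p\le1/\varepsilon$, $\delta\ge\varepsilon$ and $\tau\le\varepsilon^5$. Let $f_1,\dots,f_p$ be $\{0,1\}$-valued and $\tau^C$-regular, with means at least $\delta$. Independent uniform observations $x^1,\dots,x^p$ can be coupled with a set $K'$ and a patch $\rho$ outside $K'$ so that the following hold.*

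*(i) $|K'|\le\tau^{-C}\sqrt n$. Given $K'$, $\rho$ and all entries outside $K'$, the entries in $K'$ are independent and uniform.*

*(ii) Let $f_j'$ be obtained from $f_j$ by setting the coordinates outside $K'$ as in $x^j|\rho$. With probability at least $1-\varepsilon$, every $f_j'$ is $4\tau$-regular and has mean at least $\varepsilon^4$.*

*(iii) $\mathbb E|\rho|\le C\sqrt{np/\delta}+\tau^{-C}$. If all $f_j$ are equal, the first term can be divided by $\sqrt{\ln p}$.*

**Proof** Put $L=\tau^{-3}$ and $\kappa=\tau^{10}$. Let $\alpha$ be a high power of $\tau$. Call a quantity *negligible* if it is at most $C\tau^{-C}\alpha^c$, with constants that do not depend on the choice of $\alpha$. We take the power high enough that each of the finitely many negligible bounds below is at most $\tau^7$. We then require the $f_j$ to be $\tau_0$-regular, where $\tau_0$ is a high power of $\alpha$.

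*Step 1: the reserve.* Put $\kappa'=\kappa\alpha/(2p)$. Starting from $J=\emptyset$, add a new coordinate $i$ to $J$ whenever $I_i(N_{\kappa'}^Jf_j)>\alpha/\sqrt n$ for some $j$. Each addition lowers $\sum_j\|N_{\kappa'}^Jf_j\|_2^2$ by at least $\kappa'\alpha/\sqrt n$. Hence $|J|\le p\sqrt n/(\kappa'\alpha)$.

Next, starting from $K=J$, remove $i$ from $K$ whenever $I_i(N_\kappa^Kf_j)>\alpha$ for some $j$. Each removal raises $\sum_j\|N_\kappa^Kf_j\|_2^2$ by at least $\kappa\alpha$. Hence $H=J\setminus K$ has at most $1/(2\kappa')$ elements.

Put $G_j=N_\kappa^Kf_j$ and $M=[n]\setminus K$. Since $\kappa\ge\kappa'$ and $(1-\kappa')^{-2|H|}\le4$,

$$I_i(G_j)\le\alpha\quad(i\in K),\qquad I_i(G_j)\le4\alpha/\sqrt n\quad(i\in M\setminus H). \tag{4}$$

*Step 2: the guided observations.* The tree for $f_j$ first queries $M$, in an order common to all $j$. It then follows the tree given by (C), with parameter $\tau$, for the resulting function on $K$. Let $u^1,\dots,u^p$ be independent guided observations. Let $Q_j$ be the set of at most $L$ coordinates of $K$ queried for $u^j$. Put $\omega_i=(\sum_jv_i^j)^{1/2}$, so that $\sum_i\omega_i^2\le8p/\delta$.

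As a function on the cube, $m_i^j$ is the orthogonal projection of $\partial_if_j$ onto the span of the indicators of the nodes that query $i$. These indicators have degree at most $L-1$ in the variables of $K$. Thus

$$\mathbb E_0(m_i^j)^2\le\sum_{T\ni i,\ |T\cap K|\le L}\hat f_j(T)^2\le4I_i(G_j),$$

and $d_i^j$ is negligible for $i\notin H$.

For $i\in H$, the average of $\mathbb E_0(m_i^j)^2$ over all orders of $M$ is at most $\sum_{T\ni i}\hat f_j(T)^2/|T|\le6\tau_0$. By Markov's inequality, we can fix an order for which

$$\sum_{i\in H}\sum_jd_i^j\le3p|H|\sqrt{6\tau_0}/\delta\le(\alpha\kappa')^2.$$

If the $f_j$ are equal, we can simultaneously ensure the bound of Lemma 6.2 up to a factor $3$. For this order, $\sum_{i\in H}\omega_i\le\alpha$. Together with (4) and the Cauchy–Schwarz inequality, this shows that

$$\max_{i,j}d_i^j\quad\text{and}\quad\max_j\sum_{i\in M}\omega_iI_i(G_j)\quad\text{are negligible.} \tag{5}$$

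*Step 3: the coupling.* For $i\in M$, put $\lambda_i=\omega_i/\tau^2$ and $\eta_i=8p^3\lambda_i$. By (5), $\eta_i\le1$. Declare each $i\in M$ *active* with probability $\eta_i$, independently of everything else, and let $\mathcal A$ be the active set. Call the entry $(j,i)$ *light* if $i\in M$ and $|a_i^j|\le\lambda_i$, and *heavy* otherwise. Let $\tilde a_i$ be the vector $(a_i^j)_j$ with its heavy entries replaced by zero.

We define the observations $x^j$ and auxiliary points $z^j$ column by column.

- If $i$ is active, draw the columns $(x_i,z_i)$ from Lemma 6.1 for $\tilde a_i$ and $\lambda_i$, using fresh randomness.
- If $i$ is not active, put $z_i^j=u_i^j$. Mark each heavy entry independently with probability $|a_i^j|/(1+|a_i^j|)$. Put $x_i^j=-\mathrm{sign}(a_i^j)$ if the entry is marked, and $x_i^j=u_i^j$ otherwise.

In the second case, heavy entries of $x$ have conditional mean zero. So, given the earlier columns, an inactive column in $M$ has law $P_{\tilde a_i}$. By Lemma 6.1(i), each column in $M$ is therefore conditionally uniform. The entries in $K$ are also conditionally uniform when revealed one observation at a time, following its tree. Thus the $x^j$ are independent and uniform.

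Let $\rho_j$ fix the coordinates marked for $j$ to their values in $u^j$. Let $\rho$ combine the $\rho_j$ and, at each active $i$ with $z_i\ne x_i$, fix the constant value of $z_i$. If two observations mark the same coordinate, we speak of a *collision* and use either value. Put $Q=\bigcup_jQ_j$ and $K'=K\setminus Q$. The entries in $K'$ were filled in uniformly and never used, so (i) holds.

The expected number of marks at $i\in M$ is at most $\omega_i^2/\lambda_i=\tau^2\omega_i$. There are at most $pL$ marks in $K$. Hence

$$\mathbb E|\rho|\le\tau^2\sum_i\omega_i+pL+2\sum_{i\in M}\Big(\mathbb E\max_j|a_i^j|+\frac{\omega_i}{\sqrt{\ln p}}\Big).$$

We have $\sum_i\omega_i\le\sqrt{8np/\delta}$, so the first term is at most $\sqrt n$. Statement (iii) follows from $\mathbb E\max_j|a_i^j|\le\omega_i$ or, for equal functions, from Lemma 6.2.

Given $\mathcal A$, the patches $\rho_j$ are independent. So a collision has probability at most $\tau^4\sum_i\omega_i^2+p^2L\max d_i^j\le\tau^2$.

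*Step 4: changes made for others do little harm.* Fix $j$ and write $G=G_j$. Let $y^j$ be obtained from $z^j$ by applying the patches $\rho_l$, $l\ne j$, in turn. If there is no collision, then $y^j=x^j|\rho$. We claim that

$$\mathbb E|G(y^j)-G(u^j)|\quad\text{is negligible.} \tag{6}$$

Condition on $\mathcal A$ and on all $(u^l,\rho_l)$ with $l\ne j$. This does not change the law of $u^j$. Reveal the pairs $(u_i^j,z_i^j)$ along the $j$-th tree, and then the remaining pairs. By Lemma 6.1(ii), each $z_i^j$ has conditional mean $a_i^j$ or $0$. So Lemma 5.3 applies to both $u^j$ and $z^j$. By Jensen's inequality, any $[0,1]$-valued $\varphi$ determined by the conditioning satisfies

$$\mathbb E\varphi(u^j),\ \mathbb E\varphi(z^j)\le3\delta^{-1}(\mathbb E\mu(\varphi))^{1/17}. \tag{7}$$

First take $\varphi=|G-E_{\mathcal A}G|$. Since $u^j$ and $z^j$ agree outside $\mathcal A$, we have $|G(u^j)-G(z^j)|\le\varphi(u^j)+\varphi(z^j)$. By (2) and (5), $\mathbb E\|\varphi\|_2^2\le\sum_{i\in M}\eta_iI_i(G)$ is negligible. By (7), so is $\mathbb E|G(u^j)-G(z^j)|$.

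Next let $\varphi(\xi)$ be the absolute change in $G$ when all $\rho_l$, $l\ne j$, are applied to $\xi$. Condition only on $\mathcal A$, and let $\xi$ be uniform and independent. By Lemma 5.4(a), (3) and (5), each $\rho_l$ moves the uniform distribution by a negligible total variation distance. The patches are independent, so every intermediate point is negligibly far from uniform. Moreover,

$$\sum_id_i^lI_i(G)\le\sum_{i\in M}\omega_iI_i(G)+L\alpha$$

is negligible, and hence so is $\sum_iv_i^l\sqrt{I_i(G)}\le(8\delta^{-1}\sum_id_i^lI_i(G))^{1/2}$. Lemma 5.4(b), with $\theta$ a small negative power of $\alpha$, now shows that each patch changes $G$ negligibly in expectation. Thus $\mathbb E\mu(\varphi)$ is negligible, and (7) completes the proof of (6).

*Step 5: the remaining functions.* We may define $f_j'$ using $y^j$, since this matters only when there is a collision. Restrict $f_j$ to the leaf reached by $u^j$, and average over $Q\setminus Q_j$. Call the resulting function on $K'$ $g_j$. Averaging preserves the mean and regularity. So $g_j$ fails to be $\tau$-regular with probability at most $\tau/\delta$, and has mean below $2\varepsilon^4$ with probability at most $2\varepsilon^4/\delta$.

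Let $\xi$ be the common restriction of $u^j$ and $y^j$ to $K'$. It is uniform given $K'$, $f_j'$ and $g_j$. The operator $N_\kappa^K$ resamples a coordinate of $Q$ with probability at most $\kappa pL\le\tau^6$. Therefore

$$|G(y^j)-N_\kappa f_j'(\xi)|\le\tau^6,\qquad|E_{Q\setminus Q_j}G(u^j)-N_\kappa g_j(\xi)|\le\tau^6.$$

Condition on the sets $Q_l$ with $l\ne j$, apply (2) on each leaf of the $j$-th tree, and use (4). This gives

$$\mathbb E\big(G(u^j)-E_{Q\setminus Q_j}G(u^j)\big)^2\le pL\alpha/\delta.$$

Combining these bounds with (6), we obtain $\mathbb E\|N_\kappa(f_j'-g_j)\|_1\le3\tau^6$. Hence $\|N_\kappa(f_j'-g_j)\|_2\le\tau$, except with probability $3\tau^4$.

Outside the exceptional events, $\mu(f_j')\ge2\varepsilon^4-\tau\ge\varepsilon^4$ and $I_i(N_\tau f_j')\le(\sqrt\tau+\tau)^2\le4\tau$. The total failure probability is at most $\tau^2+p(\varepsilon^4+2\varepsilon^3+3\tau^4)\le\varepsilon$. This proves (ii). ∎

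## 7 An Upper Bound for Group Reversal

Once few free features remain, any feasible patch on them is small enough. Its existence still needs proof, because the functions $f_j'$ may have no common positive point.

In this section, a *random patch* $\rho=(S,b)$ has a uniformly random set $S$ and uniformly random values $b$. We write $g|_\rho$ for the function $x\mapsto g(x|\rho)$.

**Lemma 7.1** *Let $\varepsilon\le1/C$ and $\tau\le\varepsilon^C$. Let $g$ be $[0,1]$-valued and $\tau$-regular.*

*(a) Put $q_g(S)=\Pr_y(E_Sg(y)\le\varepsilon^8)$, for uniform $y$. If $\mu(g)\ge\varepsilon$, then $\Pr_S(q_g(S)>3\varepsilon)\le\exp(-\tau^{-1/3})$. In particular, $\Pr(\mu(g|_\rho)\le\varepsilon^8)\le4\varepsilon$.*

*(b) With probability at least $1-\varepsilon$, the function $g|_\rho$ is $\varepsilon$-regular.*

**Proof** Let $\xi$ be as in Lemma 5.1 with $\gamma=1/2$, so that $q=17/8$.

(a) Choose $\psi:\mathbb R\to[0,1]$ equal to $1$ up to $\varepsilon^8$ and to $0$ from $\varepsilon^7$ on, with its first three derivatives bounded by $\varepsilon^{-22}$. Put $\kappa=1-1/\sqrt2$, so that $2/\kappa<7$. Applying (B) to $g$ and the indicator of $\{N_\kappa g<\varepsilon^7\}$ shows that this set has measure less than $\varepsilon$. Hence $\mathbb E\psi(g(\zeta))\le\varepsilon$ when $\zeta$ is uniform on $\{\pm1/\sqrt2\}^n$.

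Replace the coordinates of $\zeta$ by those of $\xi$, one at a time. Their first two moments agree, and $|\partial_ig|\le1$ on $[-1,1]^n$. By Taylor's theorem and Lemma 5.1, the $i$-th replacement changes the expectation by at most $\varepsilon^{-22}B_i^{17/16}$, where

$$B_i=\sum_{T\ni i}(7/8)^{|T|-1}\hat g(T)^2\le2\tau,\qquad\sum_iB_i\le8.$$

Thus $\mathbb E_{S,y}\psi(E_Sg(y))=\mathbb E\psi(g(\xi))\le2\varepsilon$.

Let $h$ be the part of $g$ of degree at most $D=\tau^{-1/2}$, and put $\Phi(S)=\mathbb E_y\psi(E_Sh(y))$. Replacing $h$ by $g$ changes $\Phi(S)$ by at most $\varepsilon^{-22}\|E_S(g-h)\|_2$. The square of this norm has expectation at most $2^{-D}$. So the change is at most $\varepsilon/4$ on average, and exceeds $\varepsilon/4$ with probability at most $2^{-D/2}$.

Adding $i$ to $S$ changes $\Phi$ by at most $\varepsilon^{-22}I_i(h)$, since the linear Taylor term has mean zero. Also $\sum_iI_i(h)^2\le4\tau D=4\sqrt\tau$. By the bounded differences inequality (McDiarmid 1989),

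$$\Pr(\Phi>\mathbb E\Phi+\varepsilon/2)\le\exp\big(-\varepsilon^{46}/(8\sqrt\tau)\big).$$

Since $q_g(S)\le\mathbb E_y\psi(E_Sg(y))$, the first claim follows. The second follows because $\mu(g|_\rho)$ has the same law as $E_Sg(y)$.

(b) Put $\tau'=\tau^{1/32}$ and $h=N_{\tau'}g$. Then $I_i(h)\le\tau$ and $\sum_iI_i(h)\le1/\tau'$. Let $h_i$ be the multilinear form of $(\partial_ih)^2$. We have $I_i(h|_\rho)\le\mu(h_i|_\rho)$, and the right side is distributed as $h_i(\xi)$. By Lemma 5.1,

$$\sum_i\mathbb E\big[I_i(h|_\rho)^{17/8}\big]\le\sum_i\|h_i\|_2^{17/8}\le\sum_iI_i(h)^{17/16}\le\tau'.$$

Moreover,

$$\mathbb E\|N_\varepsilon((g-h)|_\rho)\|_2^2\le\sum_T(\tau'|T|)^2(1-\varepsilon/2)^{|T|}\hat g(T)^2\le(2\tau'/\varepsilon)^2.$$

Markov's inequality and the triangle inequality give (b). ∎

**Proposition 7.2** *Let $\varepsilon\le1/C$ and $p\le1/\varepsilon$. Let $f_1,\dots,f_p$ be $\{0,1\}$-valued and $\varepsilon^C$-regular, with means at least $\varepsilon$. For independent uniform $x^1,\dots,x^p$, with probability at least $1-\varepsilon$, some patch $\rho$ satisfies $f_j(x^j|\rho)=1$ for all $j$.*

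**Proof** Put $\beta=\varepsilon^{19}$ and $\eta=\beta^9$. Let $\tau$ be a high enough power of $\beta$ that Lemma 7.1 applies with $\beta$ in place of $\varepsilon$, and that $2\eta^{-p}\exp(-\tau^{-1/3})\le\beta$.

Let $\Omega_0$ be the set of patches for which every $f_j|_\rho$ is $\tau^8$-regular and has mean at least $\varepsilon^{16}$. Apply Lemma 7.1(a) with $\varepsilon^2$, and Lemma 7.1(b) with $\tau^8$, in place of $\varepsilon$. This gives $\Pr(\Omega_0)\ge1-p(4\varepsilon^2+\tau^8)\ge1/2$.

Put $\Omega_j=\{\rho\in\Omega_{j-1}:f_j(x^j|\rho)=1\}$. Fix the first $j-1$ observations, and suppose that $\Pr(\Omega_{j-1})\ge\eta^{j-1}/2$. Let $\nu$ be the law of a random patch conditioned on $\Omega_{j-1}$, and put

$$B=\{x:\Pr\nolimits_\nu(f_j(x|\rho)=1)<\eta\}.$$

It suffices to show that $B$ has measure less than $\varepsilon^2$. Indeed, induction and a union bound then give $\Pr(\Omega_p)\ge\eta^p/2$ with probability at least $1-\varepsilon$.

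Suppose instead that $B$ has measure at least $\varepsilon^2$, and apply (C) to $1_B$. Call a leaf *useful* if the restriction of $1_B$ to it is $\tau$-regular and has mean at least $\beta$. The indicator $\chi$ of the useful leaves has mean at least $\varepsilon^2-\beta-\tau\ge\varepsilon^2/2$, and degree at most $\tau^{-3}$.

For $\rho\in\Omega_0$, put $h=f_j|_\rho$. Applying (D) to the part of $h$ of degree at most $\tau^{-3}$ gives $|\mathrm{Cov}(\chi,h)|\le4\tau$. Hence $\mu(\chi h)\ge\varepsilon^{18}/2-4\tau\ge6\beta$.

Now work inside a useful leaf, and let $g$ be the restriction of $1_B$. Since $h$ does not depend on the coordinates in $S$, the means on this leaf satisfy

$$\mu(gh)=\mu((E_Sg)h)\ge\beta^8\big(\mu(h)-q_g(S)\big).$$

Here $E_S$ acts on the free coordinates of the leaf, and $q_g$ is defined with $\beta$. The density of $\nu$ is at most $2\eta^{-p}$, so Lemma 7.1(a) gives $\mathbb E_\nu q_g(S)\le4\beta$. Summing over the useful leaves, weighted by their measures, we get

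$$\mathbb E_\nu\,\mu(1_Bh)\ge\beta^8(6\beta-4\beta)=2\eta.$$

This contradicts the definition of $B$. ∎

**Theorem 7.3** *Let $p\ge2$ and $0<\delta,\varepsilon\le1/2$. Let $f:\{-1,1\}^n\to\{0,1\}$ have mean at least $\delta$, and let $x^1,\dots,x^p$ be independent and uniform. With probability at least $1-\varepsilon$, there is a patch $\rho$ of size at most (1) such that $f(x^j|\rho)=1$ for all $j$.*

**Proof** Let $\varepsilon_1$ be a sufficiently high constant power of $\delta\varepsilon/p$. Put $\varepsilon_2=\varepsilon_1^4$ and $\varepsilon_3=\varepsilon_2^4$. For a large enough constant $C$, put

$$\tau_2=\varepsilon_3^C/4,\qquad\tau_1=\tau_2^C/4,\qquad\tau_0=\tau_1^C.$$

We build the patch in four parts.

1. By (C), some subcube of codimension at most $\tau_0^{-3}$ carries a $\tau_0$-regular restriction of $f$ with mean at least $\delta/2$. Fix the features that define it.
2. Apply Proposition 6.3, with parameters $(\varepsilon_1,\delta/2,\tau_1)$, to $p$ copies of this restriction. The expected cost is at most $C\sqrt{np/(\delta\ln p)}+\tau_1^{-C}$, and at most $\tau_1^{-C}\sqrt n$ free features remain.
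3. If that succeeds, apply Proposition 6.3 to the resulting functions, with parameters $(\varepsilon_2,\varepsilon_2,\tau_2)$.
4. If that also succeeds, apply Proposition 7.2 with parameter $\varepsilon_3$.

Proposition 6.3(i) provides the uniform observations needed in parts 3 and 4. The total failure probability is at most $3\varepsilon_1\le\varepsilon/2$.

Both the expected cost of part 3 and the number of features left for part 4 are at most $\varepsilon_1^{-C'}n^{1/4}\le\sqrt n+\varepsilon_1^{-2C'}$, for an absolute constant $C'$. By Markov's inequality, the total size exceeds (1) with probability at most $\varepsilon/2$. ∎

## 8 Variants of the Basic Problem

**Confidence levels.** Bonates and Morais Neto allow the new score to be confined to an interval $[U,T]$. Theorem 7.3 applies to the indicator of $\{U\le\Delta\le T\}$, provided that this set has measure at least $\delta$.

**Groups drawn from the negative class.** Suppose that both classes have measure at least $\delta$. In a sequence of independent uniform observations, the first $p$ negative ones are independent and uniform in the negative class. With probability at least $1-\varepsilon$, they occur among the first $p'=\lceil p/(\delta\varepsilon)\rceil$ terms. So, with probability at least $1-2\varepsilon$, such a group can be reversed within the bound (1) for $p'$.

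**Short rules.** The block ensemble has long rules. When $p$ is a fixed power of $n$, the same lower bound holds for rules with at most two tests. Let $n$ be large, let $2\le p\le n$, and put

$$\sigma(x)=\sum_ix_i,\qquad\Delta(x)=2n+\tfrac12-\sigma(x)^2.$$

This quadratic is the score of such an ensemble. By Chebyshev's inequality, at least half of all observations are positive.

Except with probability $O(e^{-cp})$, we can select $k=\lceil cp\rceil$ observations with $\sigma\ge2\sqrt n$ and $k$ with $\sigma\le-2\sqrt n$, using only their sums. A feasible patch must lower the difference between the two totals of $\sigma$ by at least $k\sqrt n$. Fixing feature $i$ lowers it by $Z_i$, the difference between the two totals in column $i$.

Given the sums, the entries of a column are independent, with means $\sigma(x^j)/n$. By Hoeffding's inequality, except with probability $O(1/n)$, all $|\sigma(x^j)|\le C\sqrt{n\ln n}$ and all $Z_i\le C\sqrt{p\ln n}$. Hence the patch has size at least $c\sqrt{np/\ln n}$.

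## 9 Conclusions

We considered classifiers whose positive class has constant measure, and groups of $2\le p\le n^c$ independent uniform observations. In this setting the worst-case size of a smallest group reversal is $\Theta(\sqrt{np/\log p})$. A common treatment therefore costs only a factor $\sqrt{p/\log p}$ more than the worst case for one individual, and the block ensemble shows that no optimization model can guarantee less.

The exponent $c$ given by our proof is small, and we have not tried to optimize it. We do not know whether the bound persists for all $p\le n$. Our upper bound is also an existence statement for the uniform distribution. It remains open to find such a patch in time polynomial in $n$ and $p$, and to treat biased or dependent features.

## References

Ben-Or, M., and Linial, N. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proc. FOCS*.

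Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20(2):335–402.

Bonates, T. O., and Morais Neto, J. W. V. Reversing the classification of weighted rule ensembles.

Borell, C. 1982. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180:225–234.

Brown, T. B.; Mané, D.; Roy, A.; Abadi, M.; and Gilmer, J. 2017. Adversarial patch. arXiv:1712.09665.

Carrizosa, E.; Ramírez-Ayerbe, J.; and Romero Morales, D. 2024. Mathematical optimization modelling for group counterfactual explanations. *European Journal of Operational Research* 319(2):399–412.

Diochnos, D. I.; Mahloujifar, S.; and Mahmoody, M. 2018. Adversarial risk and robustness: General definitions and implications for the uniform distribution. In *Proc. NeurIPS*.

Etesami, O.; Mahloujifar, S.; and Mahmoody, M. 2020. Computational concentration of measure: Optimal bounds, reductions, and more. In *Proc. SODA*. arXiv:1907.05401.

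Fort, S. 2023. Multi-attacks: Many images + the same adversarial attack → many target labels. arXiv:2308.03792.

Harper, L. H. 1966. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory* 1:385–393.

Jones, C. 2016. A noisy-influence regularity lemma for Boolean functions. arXiv:1610.06950.

Kahn, J.; Kalai, G.; and Linial, N. 1988. The influence of variables on Boolean functions. In *Proc. FOCS*.

Lodi, A., and Ramírez-Ayerbe, J. 2024. One-for-many counterfactual explanations by column generation. arXiv:2402.09473.

Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32(3):445–446.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171(1):295–341.

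Mossel, E.; O'Donnell, R.; Regev, O.; Steif, J. E.; and Sudakov, B. 2006. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics* 154:299–336.

O'Donnell, R.; Saks, M.; Schramm, O.; and Servedio, R. A. 2005. Every decision tree has an influential variable. In *Proc. FOCS*.
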